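# Set-Point Regulation with Neuromorphic Vision Sensors under Unknown Illumination: How Many Pixels Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pixel of a neuromorphic vision sensor cannot tell whether the camera has moved or the light has changed. We study the regulation of an unstable linear time-invariant (LTI) system when a linear brightness profile is multiplied by an arbitrary unknown continuous illumination. Events are noise-free, initial states are near the set-point, and controllers are causal with an arbitrarily large input bound. The tolerance $\epsilon$ applies to the displacement along the brightness gradient and is at most one eighth of the darkest luminosity. Up to absolute constants, the largest event threshold allowed by any camera with $r\ge2$ pixels and known trigger references is $\chi\epsilon/(1+S/r)$. Here $\chi$ measures the contrast across the sensor, and $S$ is the plant's optimal peak gain from measurement noise to output. If the pixels see only two or three grey levels, the largest threshold has order $\chi\epsilon/S$, however many pixels there are. A suitable camera with four grey levels attains the optimal order. The references need not be known if the threshold also satisfies a plant-dependent bound. Two unstable plants illustrate the results.

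## I. Introduction

A pixel of the Dynamic Vision Sensor (DVS) [1] emits an event whenever the logarithm of its luminosity has changed by a threshold $h$. The logarithm makes the sensor indifferent to a constant level of illumination. Changing light is another matter: in the recordings of [7], one fluorescent lamp produced about 84% of all events.

Light and motion can be separated only by comparing pixels. A change of illumination shifts all log-luminosities equally, whereas motion along a linear brightness profile shifts the dark pixels more than the bright ones. This paper determines how much that comparison is worth for feedback control.

*Literature Review.* Singh et al. [2] stabilized an LTI system with one DVS pixel. The closest work is that of Singh, Yong and Frazzoli [3] (see also [5]), whose model we use. They treat several pixels, uncertain trigger references and a set-point under constant light, and obtain a sufficient threshold for an $H_\infty$ design. In their experiment, passing from one pixel to nine slightly lowered that threshold. Noisy sensors are studied in [4]. Mordad et al. [6] servo a robot using event counts and a deliberate oscillation in front of a fixed pattern. Wang et al. [7] filter periodic flicker of known frequency out of an event stream. We know of no earlier necessary or sufficient condition for regulation under arbitrary unknown illumination.

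Several ingredients are borrowed. Hopfield [8] and Thorpe and Gautrais [9] observed that the relative timing or the order of spikes can be insensitive to overall intensity. Staggered channels are used in time encoding [10]. Our converse uses a lower-envelope counting argument of the kind found in [11], and the play operator of hysteresis theory [12].

*Contributions.* We find the least restrictive threshold over all causal controllers with bounded inputs. The setting is local regulation of the output, to a tolerance $\epsilon$ of at most one eighth of the darkest luminosity. With known references, the answer is as follows.

| Camera | Largest threshold |
|---|---|
| One grey level | regulation is impossible |
| Two or three grey levels, any $r$ | $\Theta(\chi\epsilon/S)$ |
| Best camera with $r\ge2$ pixels | $\Theta\big(\chi\epsilon/(1+S/r)\big)$ |

The constants are large but absolute. In particular, they do not depend on the plant or its order. Additional pixels therefore help linearly until $r$ is about $S$, and by at most a constant factor afterwards.

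The last line is attained by a camera with four grey levels. It is also attained by an equally spaced row of pixels that is reset at the set-point and whose luminosities span at most a factor of two. Under an additional plant-dependent bound on $h$, the controller need not know the references.

*Outline.* Section II states the model and the problem. Section III constructs the controllers and proves that their thresholds have the best possible order. Section IV works out two examples, and Section V lists open questions.

## II. Problem Formulation

*LTI System.* After the set-point is shifted to the origin as in [3], the system is

$$\dot x=Ax+Bu,\qquad s=c'x,\qquad y_i=g(t)\,(a_i+s),\quad i=1,\dots,r. \tag{1}$$

The triple $(A,B,c')$ is stabilizable and detectable, and $A$ has an eigenvalue with positive real part. The known numbers $0<a_1\le\dots\le a_r$ are the luminosities at the set-point; in [3] they are $c'(x_d+\delta x_i)$. We call their distinct values *grey levels*. The *illumination* $g$ is an unknown positive continuous function with $g(0)=1$. The model of [3] is the case $g\equiv1$.

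Detectability gives a constant $\kappa_0$ with

$$\|x(t)\|\le\kappa_0\Big(\|x(0)\|+\sup_{[0,t]}\|u\|+\sup_{[0,t]}|s|\Big). \tag{2}$$

In particular, $c'e^{At}\xi$ is unbounded for every nonzero $\xi$ in the unstable subspace of $A$.

*DVS Model.* Pixel $i$ stores a trigger reference $q_i>0$. When $\ln(y_i/q_i)$ reaches $h$ or $-h$, it emits an ON or OFF event and sets $q_i=y_i$. The controller receives the exact time, address and polarity of each event. We assume:

**(A1)** $|\ln(a_i/q_i(0))|<h$ for every $i$.

Initial states are always taken close enough to the origin that no pixel starts at or beyond its threshold. In units of $h$, write

$$f_i(s)=\frac{\ln(a_i+s)}h,\quad \gamma=\frac{\ln g}h,\quad Q_i=\frac{\ln q_i}h,\quad L_i=\gamma+f_i(s),\quad e_i(s)=Q_i-f_i(s).$$

Then $L_i-Q_i=\gamma-e_i(s)$. We take $Q_i$ to be right-continuous, so $|\gamma-e_i(s)|<1$ at all times, and $\gamma=e_i(s)$ at an event of pixel $i$. The net count $N_i=Q_i-Q_i(0)$ is an integer known to the controller.

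The *contrast* is $\chi=1/a_1-1/a_r$. When $\chi>0$, put

$$w=h/\chi,\qquad \theta_i=(1/a_i-1/a_r)/\chi\in[0,1].$$

Roughly, $w$ is the displacement that separates the darkest and brightest pixels by one threshold. Darker pixels have larger $\theta_i$. On $W=[-a_1/4,a_1/4]$, differentiation gives

$$\frac{\theta_i-\theta_j}{2w}\le (f_i-f_j)'\le\frac{2(\theta_i-\theta_j)}{w}\qquad\text{if }\theta_i\ge\theta_j. \tag{3}$$

*Combined System.* A *controller* assigns to each finite event history a measurable input, which is applied until the next event. Its inputs must be bounded by a constant, which the designer may choose freely. It *regulates to tolerance $\epsilon$* if, for every $x(0)$ in some neighborhood of the origin and every illumination,

$$\sup_{t\ge0}|s(t)|\le a_1/8\qquad\text{and}\qquad\limsup_{t\to\infty}|s(t)|\le\epsilon. \tag{4}$$

The first condition keeps the luminosities positive, so events cannot accumulate. By (2), the state stays bounded. In [3] the tolerance applies to $\|x\|$; here it applies to $s$.

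**Problem 1.** Given $\epsilon\le a_1/8$:

1. Design a controller that regulates (1) to tolerance $\epsilon$.
2. Determine, up to absolute constants, the largest threshold for which any controller can do so, as a function of the plant and the number of pixels.

## III. Controller Design

We compare the DVS with a conventional sensor that reads $s$ with bounded error. Sections III-A to III-C show that a suitable DVS can simulate such a sensor with error $O(w/r)$. Section III-D shows the converse: a conventional sensor with error of order $w/r$ can simulate any DVS under a suitably chosen illumination. We assume $\chi>0$ until Theorem 3.

### A. Design of estimators for $s$

A coarse estimate needs only two counts. Let $\Psi(s)=(f_1-f_r)(s)-(f_1-f_r)(0)$, and let $\check s$ be the point of $W$ at which $\Psi$ is closest to $N_1-N_r$.

**Lemma 1.** *If $s\in W$, then $|\check s-s|\le8w$, whatever the initial references.*

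*Proof.* The number $N_1-N_r-\Psi(s)$ is the present value of $(e_1-e_r)(s)$ minus the initial value of $(e_1-e_r)(0)$. Both have modulus less than $2$. Hence $|\Psi(\check s)-\Psi(s)|\le4$, and $\Psi'\ge1/(2w)$ by (3). ∎

A finer estimate uses individual events. Suppose each $Q_i(0)$ is known to within $\eta$, and let $\hat e_i$ be the corresponding approximation of $e_i$. At an event of pixel $l$ we have $|e_i(s)-e_l(s)|<1$ for all $i$, a relation in which the illumination does not appear. Define

$$\bar s=\max\{\sigma\in W:\ |\hat e_i(\sigma)-\hat e_l(\sigma)|\le1+2\eta\ \text{ for all } i\}. \tag{5}$$

Then $\bar s\ge s$ at every event with $s\in W$. To force an event at which this bound is nearly tight, the controller sweeps the camera.

**Lemma 2.** *Let $P,\Lambda>0$. There is a smooth solution $(x_p,u_p)$ of the plant equation, supported in an arbitrarily short interval, whose output $p=c'x_p$ has two properties: $|p|\le2P$, and on some subinterval $p$ rises from $-P$ to $P$ with $\dot p\ge\Lambda$.*

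*Proof.* The transfer function is nonzero, since the unstable modes are controllable and observable. Choose $v$ so that $\pi(\zeta)=c'\operatorname{adj}(\zeta I-A)Bv$ is monic, of degree $d$. Write $D=d/dt$. For smooth compactly supported $\phi$, the standard parametrization [13]

$$x_p=\operatorname{adj}(DI-A)Bv\,\phi,\qquad u_p=v\det(DI-A)\phi$$

gives a solution with $p=\pi(D)\phi$.

Take a narrow smooth pulse in $(0,1)$, of modulus at most $3P/2$, that somewhere rises with positive derivative from below $-P$ to above $P$. Its moments of orders $0,\dots,d-1$ are as small as we wish. Cancel them with a small combination of fixed smooth functions supported elsewhere in $(0,1)$. The result $\psi$ satisfies $|\psi|<2P$ and equals $\Phi^{(d)}$ for some $\Phi\in C_c^\infty(0,1)$.

With $\phi(t)=\ell^d\Phi(t/\ell)$, we have $p(\ell\,\cdot)\to\psi$ in $C^1$ as $\ell\to0$. Every small $\ell$ therefore works. ∎

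We call this solution a *probe*. It leaves no trace in the state once it has ended.

### B. Error quantification

The accuracy of (5) depends on how the trigger levels of different pixels interleave, as on a vernier scale. Assume $80w\le a_1/4$, put $I=[32w,80w]$, and let $\{\cdot\}$ denote the fractional part.

We say that the camera has *pitch* $\eta\in(0,1]$ if there are pixels $\beta,\beta'$ with $\theta_\beta-\theta_{\beta'}\ge1/4$ and the following property. For every $s\in I$ there are pixels $i,j$ with $\theta_i\ge\theta_\beta+1/8$ and $\theta_j\le\theta_{\beta'}-1/8$ such that

$$\{e_\beta(s)-e_i(s)\}\ge1-\eta,\qquad \{e_j(s)-e_{\beta'}(s)\}\ge1-\eta. \tag{6}$$

Events do not change these fractional parts, so they are determined by the initial references.

**Lemma 3.** *Let the camera have pitch $\eta$, and let $s(t)$ be nondecreasing from $32w$ to $80w$ on $[t_0,t_1]$. For every illumination, some event in $[t_0,t_1]$ has $\bar s\le s+80\eta w$.*

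*Proof.* By (3), $L_\beta-L_{\beta'}$ increases by at least $6$. So $L_\beta$ rises by at least $3$, or $L_{\beta'}$ falls by at least $3$.

In the first case, let $t$ be the first time at which $L_\beta$ reaches $Q_\beta(t_0)+2$. This level lies strictly between $L_\beta(t_0)+1$ and $L_\beta(t_0)+3$, and pixel $\beta$ fires at $t$. Let $i$ be given by (6) at $s(t)$.

Since $L_i-L_\beta$ is nondecreasing in time, $L_i(t)$ is the maximum of $L_i$ on $[t_0,t]$, and it exceeds $L_i(t_0)+1>Q_i(t_0)$. The reference $Q_i(t)$ is either $Q_i(t_0)$ or a value of $L_i$ on $[t_0,t]$. Hence $Q_i(t)\le L_i(t)$, and at time $t$

$$(e_\beta-e_i)(s)=L_i-Q_i\in[0,1).$$

By (6), this number is at least $1-\eta$. By (5), $(e_\beta-e_i)(\bar s)\le1+4\eta$. The function $e_\beta-e_i$ has slope at least $1/(16w)$, so $\bar s-s\le80\eta w$.

In the second case, use the first time at which $L_{\beta'}$ reaches $Q_{\beta'}(t_0)-2$, and the pixel $j$ of (6). Now $L_j$ is at its running minimum and has fallen by more than $1$. Thus $(e_j-e_{\beta'})(s)=Q_j-L_j\in[1-\eta,1)$. The function $e_j-e_{\beta'}$ also has slope at least $1/(16w)$, and the same bound follows. ∎

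A *row* is a camera whose $a_i$ are equally spaced, with $a_1<a_r\le2a_1$. It is a *reset row* if $|\ln(q_i(0)/a_i)|\le h/r$ for all $i$. This holds when the sensor is reset close enough to the set-point.

A *four-level camera* has one pixel with $\theta=2/3$ and one with $\theta=1/3$. Its other pixels are split as evenly as possible between $\theta=1$ and $\theta=0$. Within each of these two groups, the $Q_i(0)$ are equally spaced modulo $1$.

**Lemma 4.** *Let $80w\le a_1/4$.*

1. *A four-level camera with $r\ge5$ has pitch $5/r$.*
2. *A reset row with $r\ge700$ has pitch $700/r$.*
3. *Consider a row with $r\ge700$ whose $Q_i(0)-f_i(0)$ are independent and uniform on $(-1,1)$. With probability at least $1-1/r$, it has pitch $100\ln r/r$.*

*Proof.* 1) Let $\beta,\beta'$ be the two single pixels. Each outer group has $k\ge r/5$ pixels, and one of $k$ equally spaced fractional parts lies in $[1-1/k,1)$.

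2) Consecutive $\theta_i$ differ by at most $2/(r-1)\le4/r$. Choose $\theta_\beta\in[10/16,11/16]$ and $\theta_{\beta'}\in[5/16,6/16]$. Each of the groups $\{\theta_i\ge13/16\}$ and $\{\theta_j\le3/16\}$ spans a range of $\theta$ of at least $1/8$.

Fix $s\in I$ and run through the first group in order of increasing $\theta_i$. By (3), integrated from $0$ to $s$, the initial value of $e_\beta(s)-e_i(s)$ rises in total by at least $2-2/r$, in steps of at most $642/r$. It therefore crosses an integer, and the last value before the crossing satisfies (6). The second group is treated in the same way.

3) Use the same groups, each of which has at least $3r/64$ pixels. Put $\eta=100\ln r/r$. For fixed $s$, the fractional parts within a group are independent and uniform. They all miss $[1-3\eta/4,1-\eta/4]$ with probability at most $e^{-3r\eta/128}$.

By (3), it suffices that both groups hit this interval at every point of a grid in $I$ of mesh $\eta w/10$. The failure probability is at most $(962/\eta)e^{-3r\eta/128}\le1/r$. ∎

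### C. Design of $K$

The auxiliary system is the same plant with a conventional sensor:

$$\dot x=Ax+Bu,\qquad \hat s_k=s(k\tau)+v_k,\qquad|v_k|\le\nu. \tag{7}$$

A *frame controller* chooses a period $\tau>0$ and computes the input on $[k\tau,(k+1)\tau)$ from $\hat s_0,\dots,\hat s_k$. It may be nonlinear and time-varying, and its inputs are bounded.

The *noise gain* $S$ of the plant is the infimum of all $\lambda$ with the following property: for $\nu=1$, some frame controller keeps $\sup_t|s(t)|\le\lambda$ for all noises and all $x(0)$ in a neighborhood of the origin. By scaling, the corresponding infimum for general $\nu$ is $S\nu$.

**Proposition 1.**

1. *$1\le S\le\|T\|_1$, where $T$ is the map from measurement noise to $s$ under any stabilizing LTI controller, and $\|T\|_1$ is the $L_1$ norm of its impulse response.*
2. *If a frame controller achieves $\limsup|s|\le\epsilon$ in (7) for all noises and all $x(0)$ in some nonempty open set, then $\epsilon\ge S\nu$.*

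The proof is in the Appendix. The next two theorems address Problem 1-1.

**Theorem 1.** *Let $\chi>0$ and $\epsilon\le a_1/8$. Regulation to tolerance $\epsilon$ is possible in each of the following cases.*

1. *$8wS<\epsilon$. The controller uses only $N_1-N_r$ and need not know the references.*
2. *The camera has pitch $\eta$, each $Q_i(0)$ is known to within $\eta$, and*

$$500\,w\,(1+\eta S)\le\epsilon. \tag{8}$$

*Proof.* 1) Take a frame controller that keeps $|s|\le\epsilon$ for $\nu=8w$, and feed it $\check s(k\tau)$. By Lemma 1 and induction on $k$, every reading is admissible.

2) Put $\nu=81\eta w$, and let $K$ be a frame controller that keeps the output within $2S\nu$. Let $x^0$ be the response of the plant, from $x(0)$, to the input of $K$, and put $s^0=c'x^0$. While the readings are admissible, (2) gives a uniform bound $|\dot s^0|\le\Lambda$.

At the end of each period, add a probe with this $\Lambda$, with $P=2S\nu+80w$, and with duration less than $\min(\tau,\eta w/\Lambda)$. Then $s=s^0+p$. Give $K$ the readings $\hat s_0=0$ and

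$$\hat s_k=\min\{\bar s(t)-p(t):\ \text{events during the probe preceding }k\tau\}. \tag{9}$$

The first reading is admissible for small $x(0)$. If $\hat s_0,\dots,\hat s_{k-1}$ are admissible, then $|s^0|\le2S\nu$ up to time $k\tau$, and

$$|s|\le2S\nu+2P=486\,\eta Sw+160\,w\le\epsilon.$$

On the rising part of the probe, $s$ is nondecreasing and traverses $I$. During the probe, $s^0$ varies by at most $\eta w$. Lemma 3 and the inequality $\bar s\ge s$ now give

$$-\eta w\le\hat s_k-s^0(k\tau)\le81\eta w.$$

So $\hat s_k$ is admissible, which completes the induction. ∎

Uncertain references are a central feature of [3]. At small thresholds they do not affect the bound (8).

**Theorem 2.** *There is a constant $\kappa$, depending only on $(A,B,c)$, with the following property. Let $\chi>0$, $\epsilon\le a_1/8$ and $\kappa w\le a_1$, and let (8) hold. Then a single controller regulates to tolerance $\epsilon$ for all initial references that satisfy (A1) and give the camera pitch $\eta$.*

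*Proof.* In this proof, $O(\cdot)$ hides constants that depend only on the plant. Take $\nu$ and $K$ as above, with $K$ obtained by scaling one fixed controller. Then $\tau$ depends only on the plant, and the inputs of $K$ are $O(w)$. Let $x(0)$ be small enough for $K$, with $\|x(0)\|\le w$ and $|s(0)|\le\nu$.

*Construction.* List finitely many guesses for the vector $Q(0)$ such that one of them, called *correct*, is within $\eta$ in every coordinate. Write $x=x^0+x_p$ and $u=u^0+u_p$, where $(x_p,u_p)$ is the sum of the probes.

For each guess $j\ge1$, run a copy of $K$. Let $u^j$ be the input it proposes, and let $x^j$ be the response that $u^j$ would produce from $x(0)$. The controller knows $x^j-x^0$, because this difference depends only on the inputs. Copy $j$ receives the reading (9), computed from guess $j$, plus $c'(x^j-x^0)(k\tau)$. Undefined readings are replaced by zero.

By Lemma 1, $\check s-p+c'(x^j-x^0)$ estimates $c'x^j$ to within $8w$. At each sampling time, discard the guesses for which this estimate has exceeded $2S\nu+8w$ in modulus. Apply

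$$u^0=u^j+F(x^0-x^j),$$

where $j$ is the first remaining guess and $A+BF$ is Hurwitz.

*Induction.* Suppose that up to time $k\tau$ we have $s\in W$ and the correct copy has received admissible readings. Then the correct guess has not been discarded. Every remaining guess satisfies $|c'x^j|\le2S\nu+16w$ up to $k\tau$. By (2) and the input bound, $x^j=O(w)$ up to $(k+1)\tau$. Since

$$\dot x^0=(A+BF)x^0+B(u^j-Fx^j),$$

both $x^0$ and $u^0$ are $O(w)$, however often $j$ has changed. Thus $|\dot s^0|\le\Lambda$ for a fixed $\Lambda=O(w)$.

Fix a probe with this $\Lambda$, with $P=80w$, and with duration less than $\min(\tau,\eta w/\Lambda)$. In each period, multiply it by $(|\check s|+89w)/(80w)$, where $\check s$ is read at the start of the probe. Then $s$ traverses $I$ monotonically. Also $|s|=O(w)$, which is at most $a_1/8$ for a suitable $\kappa$. The next reading of the correct copy is therefore admissible, which completes the induction.

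*Limit.* The index $j$ changes finitely often, after which $x^0-x^j\to0$. Hence $\limsup|s^0|\le2S\nu+16w$, and

$$\limsup|s|\le3(2S\nu+16w)+194w=486\,\eta Sw+242\,w\le\epsilon.\qquad∎$$

### D. The least restrictive threshold

We first describe which event streams an illumination can produce. The *spread* at $s$ is $\max_ie_i(s)-\min_ie_i(s)$.

An *ON move* adds $1$ to $Q_i$ for a set of pixels. It is *legal at $s$* if this set is exactly the set of minimizers of $e_i(s)$. An *OFF move* subtracts $1$, and is legal at $s$ if its set is exactly the set of maximizers. A *script* is a locally finite sequence of moves at distinct positive times.

**Lemma 5.** *Let $s(t)\in W$ be continuous, with $|e_i(s(0))|<1$ for all $i$. Suppose that every move of a script is legal at the current value of $s$, and that the spread at $s(t)$ is always less than $2$, including just before each move. Then some illumination produces exactly the events of the script.*

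*Proof.* Put $U=\min_ie_i(s)+1$ and $V=\max_ie_i(s)-1$, so that $V<U$. No pixel fires while $V<\gamma<U$. When $\gamma$ reaches $U$, exactly the minimizers fire ON. When it reaches $V$, exactly the maximizers fire OFF. After either event, $\gamma$ is strictly between the new values of $V$ and $U$.

Start from $\gamma(0)=0$. Between moves, set $\gamma=V+\vartheta(t)(U-V)$. Let $\vartheta$ vary linearly from its initial value in $(0,1)$ to $1$ if the next move is ON, and to $0$ if it is OFF. If there is no next move, keep $\vartheta$ constant. ∎

We next write scripts from noisy readings alone. Fix $\delta>0$. A *rule* receives numbers $\hat s_0,\hat s_1,\dots$ that satisfy

$$|\hat s_k-\hat s_{k-1}|\le3\delta,\qquad J_k:=[\hat s_k-2\delta,\hat s_k+2\delta]\subset W. \tag{10}$$

It starts with spread at most $1$ at $\hat s_0$ and with all counts in $\{0,1\}$. At step $k\ge1$ it reads $\hat s_k$ and makes finitely many moves. The rule is *valid* if these moves are legal at every point of $J_k$, and the spread is less than $2$ on $J_k$ throughout the step.

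**Lemma 6.** *If $\delta\le w/(400r)$, every camera has a valid rule that keeps $N_1\in\{0,1\}$. This rule makes only finitely many moves if $\limsup|\hat s_k|<w/32$.*

*Proof.* The rule stores an anchor $\alpha$, initially $\hat s_0$. The steps that share an anchor form a *phase*. A phase is of type ON if $N_1=0$ at its start, and of type OFF otherwise. Step $k$ has two parts.

- If $|\hat s_k-\alpha|\ge w/16$, set $\alpha=\hat s_k$ and start a new phase.
- If the spread at $\alpha$ exceeds $5/4$ and some move of the phase's type is legal on all of $J_k$, make that move.

The intervals $J_k$ of a phase, and the next anchor, lie within $w/8$ of $\alpha$. By (3), each $e_i-e_j$ differs there by at most $1/4$ from its value at $\alpha$.

We show by induction that the spread at the anchor is at most $3/2$ when a phase starts, and at most $5/4$ if it ends. The second claim implies the first for the next phase. We treat an ON phase; for an OFF phase, replace each $e_i$ by $-e_i$.

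*Each pixel moves at most once.* Let $M=\max_ie_i(\alpha)$ at the start of the phase. While the spread at $\alpha$ exceeds $5/4$, any minimizer at a point of $J_k$ has $e_i(\alpha)<M-1$. A move takes this value into $[M-1/2,M)$. So $M$ remains the maximum, and the spread at $\alpha$ does not increase. Moreover, a pixel that has moved cannot be a minimizer again while that spread exceeds $5/4$. The phase therefore has at most $r$ moves, and the spread on $J_k$ is at most $7/4$.

*Few steps are blocked.* Suppose the phase ends with spread above $5/4$, on a reading of at least $\alpha+w/16$. For $l=1,\dots,2r+1$, select the first step since the phase began whose reading is at least $\alpha+8l\delta$. That reading is less than $\alpha+(8l+3)\delta<\alpha+w/16$. The selected steps thus belong to the phase, and their intervals are disjoint and ordered from left to right.

At least $r+1$ selected steps make no move. At such a step, the set of minimizers is not constant on $J_k$. Hence some $\sigma\in J_k$ has two minimizers $i,j$ with $a_i<a_j$. Otherwise the minimizers at each point would have identical functions $e_i$, and their set would be locally constant. Charge the step to $i$.

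Neither $i$ nor $j$ has moved in this phase, and $e_i-e_j$ is strictly decreasing. At all earlier selected steps, whose intervals lie to the left of $\sigma$, we therefore had $e_i>e_j$. So $i$ was not charged before. This allows at most $r$ charged steps, a contradiction. If the phase ends to the left of $\alpha$, reverse the direction and charge $j$.

The rule is therefore valid. Pixel $1$ moves at most once per phase, so $N_1\in\{0,1\}$. Finally, consecutive anchors are at least $w/16$ apart, so there are only finitely many phases when $\limsup|\hat s_k|<w/32$. ∎

With few grey levels, much larger errors can be concealed.

**Lemma 7.** *If there are two or three grey levels and $\delta\le w/100$, there is a valid rule under which some pixel never moves.*

*Proof.* Let $\mu$ be a pixel of the middle level, or of either level if there are two. Call the other levels *dark* and *bright*; one of them may be absent. Put $\tilde e_i=e_i+f_\mu-b$, with the constant $b$ chosen so that

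$$\tilde e_i(\alpha)\in[0,1]\quad\text{for all } i \tag{11}$$

at the initial anchor $\alpha=\hat s_0$. The $\tilde e_i$ have the same order and spread as the $e_i$. As functions of $s$, they are constant on the middle level, decreasing on the dark level and increasing on the bright level. The order within a level does not depend on $s$.

At step $k$, replace $\alpha$ by the nearest point $\alpha'$ of $J_k$, so that $|\alpha'-\alpha|\le3\delta$. If $\alpha'=\alpha$, make no move. Suppose $\alpha'>\alpha$, so that $J_k\subset[\alpha',\infty)$. Make the following moves, with tied pixels moving together.

- Move ON the dark pixels with $\tilde e_i(\alpha')<0$, in increasing order. When its turn comes, such a pixel is lowest in its level and negative on $J_k$. The pixels of the other levels are nonnegative there.
- Then move OFF the bright pixels with $\tilde e_i(\alpha')>1$, in decreasing order. When its turn comes, such a pixel is highest in its level and exceeds $1$ on $J_k$. The pixels of the other levels are at most $1$ there.

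All these moves are legal on $J_k$. They restore (11) at $\alpha'$, since the change of anchor alters each value by at most $6\delta/w<1$. If $\alpha'<\alpha$, exchange the dark and bright levels.

Throughout the step, each $\tilde e_i$ lies in $[0,1]$ at $\alpha$ or at $\alpha'$. Both points are within $7\delta$ of every point of $J_k$. By (3), the spread on $J_k$ is at most $1+28\delta/w<2$. Pixel $\mu$ never moves. ∎

**Theorem 3.** *Consider any camera satisfying (A1), with references known to the controller. If some controller regulates to tolerance $\epsilon$ in the sense of (4), then $\chi>0$ and*

$$\epsilon\ge\frac w{500}\Big(1+\frac Sr\Big). \tag{12}$$

*If there are at most three grey levels, then also*

$$\epsilon\ge wS/100. \tag{13}$$

*These conclusions hold even if (4) is required only for illuminations with $|\ln g|\le3h+\ln(4/3)$.*

*Proof.* By (4) we may assume $\epsilon\le a_1/8$. Let $X_0$ be a small open ball around the origin on which the controller regulates.

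*One grey level.* If $\chi=0$, the spread does not depend on $s$. By Lemma 5, the empty script can be produced for as long as $s\in W$, hence forever by (4). All initial states in $X_0$ then receive the same input. Two of them that differ by an unstable vector contradict (2). Thus $\chi>0$.

*From a rule to a frame controller.* Take a valid rule with $\delta\le a_1/24$. By (2) and the controller's input bound, $|\dot s|\le\Lambda$ for a constant $\Lambda$, as long as $s$ has stayed in $W$.

Only finitely many points of $W$ have $e_i-e_j\in\mathbb Z$ for some pair with $a_i\ne a_j$. Choose $x_*\in X_0$ such that $s_*=c'x_*$ is not one of them. Choose an open interval $J_*\ni s_*$ of length at most $\delta$ that avoids them and on which the spread is less than $2$. Choose an open ball $X\subset X_0$ around $x_*$ and a period $\tau\le\delta/\Lambda$ so that $s$ stays in $J_*$ during $[0,\tau]$ whenever $x(0)\in X$.

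During $(0,\tau)$, schedule ON moves legal at $s_*$ until the spread there is at most $1$. A pixel that moves lands within $1$ of the unchanged maximum, so it moves only once. These moves are legal on all of $J_*$. They keep the spread below $2$ there, because a legal move cannot raise the spread above the larger of $1$ and its previous value.

Now start the rule with $\hat s_0=s_*$, and feed it the readings (7) with $\nu=\delta$. Place the moves of step $k$ at equally spaced times in $(k\tau,(k+1)\tau)$. Pass them to the DVS controller as events, and apply its input. This defines a frame controller, which applies zero input if (10) ever fails.

Fix $x(0)\in X$ and any noise. Suppose $|s|\le a_1/8$ up to $k\tau$. Then (10) holds up to $k$, and $s\in J_k$ during the next period. By Lemma 5, the trajectory up to $(k+1)\tau$ is a trajectory of the DVS loop under some illumination, which we extend by a constant. Hence $|s|\le a_1/8$ up to $(k+1)\tau$.

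By induction this holds forever. Lemma 5, applied on $[0,\infty)$, gives one illumination for the entire trajectory. So $\limsup|s|\le\epsilon$, and Proposition 1 yields

$$\epsilon\ge S\delta. \tag{14}$$

*The bound $\epsilon\ge w/32$.* Suppose $\epsilon<w/32$. Use the rule of Lemma 6 with a sufficiently small $\delta$ and exact readings. Every $x(0)\in X$ then produces a finite script, and only countably many finite scripts can arise. On a segment in $X$ parallel to an unstable vector, two points must share a script, and hence an input. This again contradicts (2).

*Conclusion.* We now know that $w\le32\epsilon\le4a_1$. Both $\delta=w/(400r)$ and $\delta=w/100$ therefore satisfy $\delta\le a_1/24$. Lemma 6 and (14) give $wS/r\le400\epsilon$, which together with $w\le32\epsilon$ proves (12). Lemma 7 and (14) give (13).

In every script used, some pixel $i$ has $N_i\in\{0,1\}$ at all times. By (A1) and $|\gamma-e_i(s)|\le1$,

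$$|\ln g|\le3h+|\ln(1+s/a_i)|\le3h+\ln(4/3).\qquad∎$$

Together, Theorems 1 and 3 answer Problem 1-2.

**Corollary 1.** *Let $\chi>0$ and $\epsilon\le a_1/8$, and let the references be known.*

1. *No camera permits regulation if $h>500\chi\epsilon/(1+S/r)$. There is an absolute constant $C$ such that reset rows with $r\ge2$, and four-level cameras with $r\ge5$, permit it if $h\le C^{-1}\chi\epsilon/(1+S/r)$.*
2. *A camera with two or three grey levels permits regulation if $h<\chi\epsilon/(8S)$, and does not if $h>100\chi\epsilon/S$.*

*Proof.* Substitute $w=h/\chi$ in Theorems 1 and 3, and use Lemma 4. For rows with $r<700$, use the first case of Theorem 1. ∎

**Remark 1.** Consider a row with $r\ge700$ whose references are random as in Lemma 4 and unknown to the controller. If $\kappa w\le a_1$, Theorem 2 shows that, with probability at least $1-1/r$, it loses at most a factor $O(\log r)$ against the best camera.

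**Remark 2.** Both directions use fast signals. The illumination in Theorem 3 may vary quickly relative to the controller's input bound. The probes may need large inputs and, for relative degree above one, large brief excursions of the state. Thus the necessary conditions carry over to a tolerance on $\|x\|$, since $|s|\le\|c\|\|x\|$, but we claim the matching sufficient conditions only for $s$.

## IV. Examples

### A. A plant for which two pixels suffice

The plant simulated in [3] has transfer function

$$G(\zeta)=\frac{3\zeta+8}{\sqrt5\,(\zeta-2)(\zeta-5)}.$$

Proportional feedback gives

$$T(\zeta)=-\frac{k(\zeta+8/3)}{(\zeta-2)(\zeta-5)+k(\zeta+8/3)}.$$

As $k\to\infty$, one pole tends to $-8/3$ with vanishing residue. The other pole and its residue are both asymptotic to $-k$. Hence $\|T\|_1\to1$, and $S=1$ by Proposition 1.

At a set-point with positive luminosities, one pixel cannot regulate this plant under unknown illumination. The darkest and brightest pixels alone permit a threshold of order $\chi\epsilon$, and no number of pixels with the same contrast improves that order.

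### B. A plant that needs many pixels

Let $G(\zeta)=(\zeta-z)/(\zeta^2-1)$ with $1<z\le2$, in a minimal realization. We estimate $S$ from the classical pole and zero constraints [14].

As in the Appendix, the noise in (7) with $\nu=1$ can conceal two trajectories until a time $t_1$ at which they differ by $2\xi$, where $A\xi=\xi$ and $c'\xi=1$. Since $G(z)=0$, each trajectory satisfies

$$\int_0^\infty e^{-zt}s(t_1+t)\,dt=c'(zI-A)^{-1}x(t_1).$$

The two right-hand sides differ by $2/(z-1)$. Hence $S\ge z/(z-1)$.

Conversely, the function

$$\frac{(1+z)^2}{1-z}\cdot\frac{\zeta-z}{(\zeta+z)^2}$$

is stable and strictly proper, equals $1$ at $\zeta=1$, and vanishes at $\zeta=z$. It is therefore the complementary sensitivity of a stabilizing controller. The $L_1$ norm of its impulse response is at most $3(1+z)^2/(z(z-1))$, so

$$\frac1{z-1}\le S\le\frac{14}{z-1}.$$

By Corollary 1, the best threshold has order $\chi\epsilon\min\{1,r(z-1)\}$. To keep it of order $\chi\epsilon$ as the zero approaches the pole, $\Theta(1/(z-1))$ pixels are necessary and sufficient. With three grey levels, no number of pixels achieves this.

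## V. Conclusions and Future Work

For local output regulation under arbitrary illumination, the best DVS with $r$ pixels is worth, up to absolute constants, a conventional sensor with error $h/(\chi r)$. It also requires a persistent motion of size $h/\chi$. The gain from additional pixels is available with four grey levels and is unavailable with three.

Several questions remain open. We have not determined the best constants, or whether the logarithm for random references can be removed. Bounding both the rate of change of the illumination and the actuator authority should give results between those for constant light and those obtained here. Textured scenes, in which different pixels see different gradients, would need a new converse.

## Appendix: Proof of Proposition 1

By scaling, take $\nu=1$.

1) Let $\xi$ be a small nonzero vector in the unstable subspace. The trajectories from $\pm\xi$ can be given identical readings until the first time at which $|c'e^{At}\xi|=1$. At that time their outputs differ by $2$, so $S\ge1$.

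For the upper bound, drive a stabilizing LTI controller with the held readings. Its effective measurement noise $n$ satisfies $|n(t)|\le1+\tau\sup_{[0,t]}|\dot s|$. Closed-loop stability gives a constant $\kappa_1$ with

$$\sup_{[0,t]}|\dot s|\le\kappa_1\Big(\|x(0)\|+\sup_{[0,t]}|n|\Big).$$

Hence $\sup|n|\le(1+\tau\kappa_1\|x(0)\|)/(1-\tau\kappa_1)$ for small $\tau$. The input is bounded, so it can be saturated at a level that is never reached. Letting $\tau$ and the initial neighborhood shrink gives $S\le\|T\|_1$.

2) Fix $\lambda>\epsilon$ and $0<\nu'<1$. A *history* consists of readings $\hat s_0,\dots,\hat s_{k-1}$ and a closed ball of positive radius in the given open set, such that the reading errors are at most $1$ for every $x(0)$ in the ball. The readings determine the input on $[0,k\tau)$. Call the history *safe* if $|s(t)|\le\lambda$ for all $t\ge k\tau$, whenever $x(0)$ is interior to the ball and all later errors are at most $\nu'$.

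An unsafe history has a continuation with $|s(t)|>\lambda$ at some $t\ge k\tau$. Fix its readings up to a sampling time beyond $t$. The finitely many new errors are at most $\nu'<1$. By continuity in $x(0)$, we obtain a longer history, with a ball contained in the old one, on which $|s(t)|>\lambda$ throughout.

If no history were safe, repeating this step would give nested balls. A common point would have admissible noise and $\limsup|s|\ge\lambda$, contrary to the hypothesis.

So a safe history exists. The matrix $e^{Ak\tau}$ is invertible. Continuing from this history therefore gives a frame controller $K'$ that keeps $|s|\le\lambda$, under noise bounded by $\nu'$, from all states near some point $x_*$.

It remains to move $x_*$ to the origin. Let the true initial state be a small vector $\xi$, and let the noise be bounded by $\nu'$. Subtracting the known forced response from each reading gives $c'e^{Ak\tau}\xi+v_k$. From these numbers, a controller can compute the readings of two loops governed by $K'$, with initial states $x_*\pm\xi$ and noises $\pm v_k$. Let it apply half the difference of their inputs. The true state is then half the difference of their states, so $|s|\le\lambda$.

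Thus $S\nu'\le\lambda$. Letting $\nu'\to1$ and $\lambda\to\epsilon$ completes the proof. ∎
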